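# Learning Nash Equilibria Quickly in Large Random Games Through Shared Regret and Curvature Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that large random games with pairwise interactions can be learned quickly if agents take each other's regret into account. Fix any number of actions and any $\epsilon>0$. Our algorithm, RACE, finds an $\epsilon$-Nash equilibrium of an $n$-agent Gaussian polymatrix game with high probability, in $O(\log n)$ rounds and $O(n^2\log n)$ operations. A constant number of rounds makes the average regret at most $\epsilon$. We also prove that every procedure which sees only the agents' payoff vectors needs $\Omega(n)$ rounds, even if it is centralized and computationally unbounded. RACE takes random greedy steps while annealing the agents' response functions along a mean curvature flow.

## 1. Introduction

Whether agents can find an equilibrium in a reasonable time is a basic question in multiagent learning. Several rules converge in all or almost all games (see, for example, [7, 9]), but their guarantees rest on exhaustive random search. In the worst case, learning needs exponentially much communication [8]. Even for games with only pairwise interactions, finding an $\epsilon$-Nash equilibrium is PPAD-hard for a small constant $\epsilon$ [16].

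Hines and Larson [9] suggested that learning can be much faster in practice. In their algorithm, FRAME, agents make their regret public and cooperate to reduce it through local random moves and expert advice. Local minima of the regret caused no trouble in their experiments, which had two or three agents. Work on large random games points the other way. There, standard learning rules are often chaotic, and such games have been called unlearnable [5, 6].

In this paper we settle how quickly approximate equilibria can be learned, up to a logarithmic factor, in polymatrix games with independent Gaussian payoffs. The answer depends on what the agents share. With payoff feedback alone, they need as many rounds, up to a constant factor, as it takes to learn the whole game. If each agent is also told how its strategy affects the others' regret, logarithmically many rounds suffice. We call the algorithm *Regret Annealing by Curvature Evolution*, or *RACE*. To our knowledge, it is also the first polynomial-time algorithm of any kind that reaches every constant accuracy in these games.

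Section 2 describes the setting. Section 3 presents RACE and proves its guarantee, and Section 4 proves the lower bound. Section 5 concludes. Two facts about Gaussian matrices are proved in Appendix A.

## 2. Background

The number of actions $m\ge2$ is fixed throughout. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$, over both the game and the algorithm. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

### 2.1 Stage Games

There are $n$ agents with $m$ actions each. For every ordered pair $i\ne j$ there is an $m\times m$ table $U_{ij}$. All entries of all tables are independent standard Gaussians. Agent $i$'s utility is
$$u_i(a)=n^{-1/2}\sum_{j\ne i}U_{ij}(a_i,a_j).$$
With this scaling, a change of action typically changes utility by a constant. At a joint mixed strategy $\sigma$, the expected utilities of agent $i$'s actions form its *payoff vector*
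$$\pi_i(\sigma)=n^{-1/2}\sum_{j\ne i}U_{ij}\sigma_j .$$

### 2.2 Regret

**Definition 1** *Agent $i$'s regret is $r_i(\sigma)=\max_a\pi_i(\sigma)_a-\sigma_i\cdot\pi_i(\sigma)$. The average regret is $\bar r(\sigma)=\frac1n\sum_ir_i(\sigma)$. If $r_i(\sigma)\le\epsilon$ for every $i$, then $\sigma$ is an $\epsilon$-Nash equilibrium.*

### 2.3 Repeated Games

The stage game is drawn once and then repeated. We distinguish two kinds of rounds.

**Definition 2** *In a payoff round, the agents play some $\sigma$ and agent $i$ observes $\pi_i(\sigma)$. In a regret round, each agent $j$ names a vector $z_j\in\mathbb R^m$ whose entries sum to zero, and agent $i$ observes $n^{-1/2}\sum_{j\ne i}U_{ji}^\top z_j$.*

In words, $z_j$ is a weighted deviation, and $z_j\cdot\pi_j(\sigma)$ is agent $j$'s regret for not making it. A regret round tells each agent how the sum of these regrets depends on its own strategy. Either kind of round gives an agent $m$ numbers and takes $O(n^2)$ operations to simulate.

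We count operations on real numbers. Drawing a Gaussian, or evaluating a fixed smooth function of $m-1$ variables, counts as one operation.

## 3. RACE

Section 3.1 presents the algorithm and the work it builds on. Section 3.2 states its properties, and the remaining subsections prove them.

### 3.1 Introduction

Descent on the maximum regret finds a strategy in any polymatrix game whose regret is about half the range of the utilities [3]. Here that range has order $\sqrt n$. Random two-agent games can be solved by searching small supports [1], but with $n$ agents there are already $m^n$ pure joint strategies.

Our methods come from spin glass optimization. Subag [19] and Montanari [13] build solutions from many small orthogonal increments. Jekel, Sandhu and Shi [10] draw the increments with a resolvent covariance and match its diagonal to a partial differential equation. This is the closest precedent for our steps. Montanari and Subag [14, 15] solve random systems of equations on the sphere.

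Games present two further difficulties.

1. There is no potential to optimize, so no Parisi formula supplies an annealing schedule.
2. The equilibrium conditions form a square system on a product of simplices, and its Jacobian can be nearly singular. Correcting a small error may then require a large move, whose curvature creates new errors.

We make every move a martingale increment, so that its average effect through curvature is predictable. The response functions are deformed in advance to cancel this effect. The deformation in turn changes the moves, and Brouwer's theorem provides a consistent schedule. The schedule depends on neither $n$ nor the game.

**Coordinates.** Let $d=m-1$ and $N=nd$. Let $\Phi$ be an $m\times d$ matrix whose columns are an orthonormal basis of $\mathbf 1^\perp$, and write $\sigma_i=\mathbf 1/m+\Phi x_i$. Each agent privately draws one extra Gaussian table $U_{ii}$. Define
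$$J_{ij}=N^{-1/2}\Phi^\top U_{ij}\Phi,\qquad h_i=N^{-1/2}\sum_{j=1}^n\Phi^\top U_{ij}\mathbf 1/m .$$
The $N\times N$ matrix $J$ has independent $\mathcal N(0,1/N)$ entries. The vector $h$ is independent of $J$ and has law $\mathcal N(0,SI)$, where $S=1/(md)\le1/2$. W.h.p. $\|J\|\le3$ and $|h|\le\sqrt N$. Also w.h.p., uniformly in $i$ and $\sigma$,
$$\pi_i(\sigma)=\sqrt d\,\Phi\,(h+Jx)_i+(\text{a multiple of }\mathbf 1)+o(1).\tag{1}$$

A payoff round at $x=0$ gives each agent its block of $h$. If $|y|=O(\sqrt n)$, a payoff round at $x=y/n$ then gives $Jy$. A regret round with $z_j=\Phi y_j$ gives $J^\top y$. W.h.p. all vectors multiplied below have norm $O(\sqrt n)$, so it suffices to count products with $J$ and $J^\top$.

**The final response.** Fix $\lambda,\delta\in(0,1)$. For $D\in\mathbb R^d$, let $p(D)$ be the logit strategy, with $p(D)_a$ proportional to $\exp((\Phi D)_a/\delta)$. Set
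$$\chi(D)=(1-\lambda)\,\delta\log\sum_a e^{(\Phi D)_a/\delta}+\tfrac\delta2|D|^2,$$
and let $\psi_S$ be the Legendre transform of $\chi$. Then
$$D=\nabla\psi_S(x)\iff x=(1-\lambda)\Phi^\top p(D)+\delta D.\tag{2}$$
All derivatives of $\psi_S$ of order at least two are bounded. Its Hessian has spectrum in $[q_-,q_+]$, where $q_-=1/(\delta+1/\delta)$ and $q_+=1/\delta$. Applying gradients agent by agent, our goal is to solve $\nabla\psi_S(x)=h+Jx$ approximately.

**The schedule.** Fix $\eta\in(0,1)$ and define
$$V_w(Q)=\frac w\eta\,(Q^2+w^2I)^{-1}.$$
Divide $[0,S]$ into $K$ equal windows. Let $w(t)\in[\eta,\eta+1]$ be right-continuous and constant on each window. Let $\psi_t$ solve, backward from $\psi_S$,
$$\partial_t\psi_t+\frac1{2\eta}\operatorname{tr}\arctan\big(\nabla^2\psi_t/w(t)\big)=0.\tag{3}$$
Up to scaling and time reversal, this is Lagrangian mean curvature flow [17]. The link between curvature flows and martingales appears in [18].

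Let $M$ be a multiple of $K$, and put $\tau=S/M$, $t_k=k\tau$ and $w_k=w(t_k)$. Section 3.3 chooses $w(\cdot)$, along with numbers $\hat w_k\in[\eta,\eta+1]$.

**Algorithm 1** RACE

1. Set $x^0=0$. Draw independent $g^0,\dots,g^{M-1}\sim\mathcal N(0,\tau I)$, with average $\bar g$. Put $\Delta^k=h/M+g^k-\bar g$.
2. For $k=0,\dots,M-1$:
   - Let $Q$ be block diagonal with blocks $Q_i=\nabla^2\psi_{t_k}(x^k_i)$. Let $B=Q-J$.
   - Draw $\xi^k\sim\mathcal N(0,\tau I)$.
   - Obtain $\tilde y$ by $\ell$ gradient steps on $\frac12|By-\Delta^k|^2+\frac12|\eta y-\xi^k|^2$. Start from zero and use step size $((q_++3)^2+\eta^2)^{-1}$.
   - Set $y_i=V_{w_k}(Q_i)^{1/2}V_{\hat w_k}(Q_i)^{-1/2}\tilde y_i$ and $x^{k+1}=x^k+y$.
3. Round $x^M$ to a joint strategy and repair it, as described in Section 3.5.

The vectors $\Delta^k$ sum to $h$. They are independent $\mathcal N(0,\tau I)$ vectors and are independent of $J$. Thus each agent introduces its own bias $h_i$ gradually, along a random walk. Apart from the products with $J$ and $J^\top$, every computation is local to one agent.

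### 3.2 Theoretical Properties

The main result is the following.

**Theorem 1** *For every $m\ge2$ and $\epsilon>0$, the parameters of RACE can be chosen independently of $n$ so that w.h.p.:*

1. *after $O(1)$ rounds and $O(n^2)$ operations it has a joint strategy with $\bar r\le\epsilon$;*
2. *after $O(\log n)$ rounds and $O(n^2\log n)$ operations it has an $\epsilon$-Nash equilibrium.*

**Proof:** See Section 3.5. □

The theorem rests on two propositions. The first makes the error small on average.

**Proposition 1** *For all $\lambda,\delta\in(0,1)$ there are $\eta,K,M,\ell$ and a schedule, all independent of $n$, such that w.h.p.*
$$|\nabla\psi_S(x^M)-h-Jx^M|\le\delta\sqrt N .$$

**Proof:** See Section 3.3. □

The second spreads a small average error evenly over the agents.

**Proposition 2** *There is an absolute constant $\kappa\in(0,1)$ such that w.h.p. the following holds. Given any $e\in\mathbb R^N$, any $\beta\ge|e|$ and any set $F$ of at most $\kappa N$ coordinates, $O(\log n)$ products with $J$ and $J^\top$ yield a vector $v$ that vanishes on $F$ and satisfies*
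$$\|v\|_\infty,\ \|e+Jv\|_\infty\le40\beta/\sqrt{\kappa N}.$$

**Proof:** See Section 3.4. □

#### 3.2.1 Example

With two actions, an agent's state is a point $(x,D)$ in the plane, consisting of its strategy and its payoff difference. We want this point to stay on the curve $D=\psi_t'(x)$. A step $y$ along the tangent misses the curve by about $\frac12\psi_t'''(x)y^2$. These errors do not cancel when the sign of $y$ is random.

Equation (3) is, in this case, curve shortening flow run backward with one axis rescaled. It moves the curve by exactly the average error of a step with variance $\tau V_w(\psi_t''(x))$. The proof shows that the greedy steps have this variance.

### 3.3 Proof of Proposition 1

We use four lemmas. Constants $C$ depend only on $m,\lambda,\delta,\eta$. Constants $C'$ may also depend on $K$. Neither depends on $M$, $\ell$ or $n$.

For a random symmetric $d\times d$ matrix $Q$ with spectrum in $[q_-,q_+]$, let $W(Q)$ be the solution $w>0$ of
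$$\frac\eta w+\frac1d\,\mathbb E\operatorname{tr}(Q^2+w^2I)^{-1}=1.\tag{4}$$
The left side exceeds one at $w=\eta$, is at most one at $w=\eta+1$, and has slope at most $-\eta/w^2$. Hence $W(Q)$ is unique, lies in $[\eta,\eta+1]$, and satisfies
$$|W(Q)-W(Q')|\le C\,\mathbb E\|Q-Q'\|_F.\tag{5}$$
For a given block diagonal matrix $Q$, we define $W(Q)$ using a uniformly random block.

**Lemma 1** *For a symmetric block diagonal $Q$ with spectrum in $[q_-,q_+]$, let $R=((Q-J)^\top(Q-J)+\eta^2I)^{-1}$, with diagonal blocks $R_{ii}$. Then, in probability,*
$$\sup_Q\ \frac1n\sum_i\|R_{ii}-V_{W(Q)}(Q_i)\|\to0 .$$

**Proof:** See Appendix A. □

In words, the variance of an agent's step depends only on its own Hessian and on one global number. Because of the supremum, $Q$ may depend on $J$.

We use the following standard result. Let $\mathcal G$ be a smooth concave function on symmetric matrices whose gradient lies between two positive multiples of $I$. Let $\psi_S$ be smooth, with bounded derivatives of each order at least two. Then $\partial_t\psi+\mathcal G(\nabla^2\psi)=0$ has a unique smooth solution on $[0,S]\times\mathbb R^d$ with $\psi_t-\psi_S$ bounded. Its spatial derivatives of order at least two are bounded in terms of $S$ and the bounds on $\mathcal G$ and $\psi_S$. This is the Evans–Krylov theory applied to $\psi_t-\psi_S$, followed by Schauder estimates [11, Chapter 6].

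**Lemma 2** *For every $w(\cdot)$, equation (3) has a solution, smooth on each window, with the following properties.*

1. *Its spatial derivatives of each order at least two are bounded by a constant $C'$. They depend continuously on $w(\cdot)$, locally uniformly.*
2. *The spectrum of $\nabla^2\psi_t$ lies in $[q_-,q_+]$, and $\nabla\psi_0(0)=0$.*
3. *Let $X_0=0$ and $dX_t=V_{w(t)}(Q_t)^{1/2}\,dZ_t$, where $Q_t=\nabla^2\psi_t(X_t)$ and $Z$ is Brownian motion. Then for $s\le t$,*
$$\mathbb E\|Q_t-Q_s\|_F^2\le\mathbb E\|Q_t\|_F^2-\mathbb E\|Q_s\|_F^2.\tag{6}$$

**Proof:** Let $\vartheta$ be a smooth, bounded, positive, nondecreasing function with $\vartheta(q)=q$ on $[q_-/2,2q_+]$. Extend $\arctan(q/w)$ from this interval to $\mathbb R$ by giving it derivative $w/(\vartheta(q)^2+w^2)$. The modified equation is concave and uniformly parabolic, so the cited result applies on each window in turn. The bounds are uniform in $w(\cdot)$. Continuity in $w(\cdot)$ follows from uniqueness and the Arzelà–Ascoli theorem.

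Write the modified equation as $\partial_t\psi+\mathcal G(\nabla^2\psi)=0$, and let $\mathcal Lf=\operatorname{tr}(\mathcal G'(\nabla^2\psi)\nabla^2f)$. Differentiating twice along a unit vector $e$ gives
$$(\partial_t+\mathcal L)\psi_{ee}=-\mathcal G''(\nabla^2\psi)[\nabla^2\psi_e,\nabla^2\psi_e]\ge0.\tag{7}$$
Since $\psi_{ee}$ is bounded, the maximum principle gives $\psi_{ee}\le q_+$.

For the lower bound, let $s_0\ge0$ be the least time such that $\nabla^2\psi_t\succeq q_-I/2$ everywhere for all $t\in[s_0,S]$. On this interval the modification is inactive. The Legendre transform $\psi_t^*$ has Hessian $(\nabla^2\psi_t)^{-1}$ and time derivative $-\partial_t\psi_t$ at corresponding points. Since $\arctan q+\arctan(1/q)=\pi/2$,
$$\partial_t\psi_t^*+\frac1{2\eta}\operatorname{tr}\arctan\big(w(t)\nabla^2\psi_t^*\big)=\frac{d\pi}{4\eta}.$$
This equation is also concave on positive definite matrices. The argument of (7) therefore gives $\nabla^2\psi_t^*\preceq I/q_-$, that is, $\nabla^2\psi_t\succeq q_-I$ on $[s_0,S]$. As $\partial_t\nabla^2\psi$ is bounded, this forces $s_0=0$. Thus $\psi$ solves (3) itself.

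Permutations of the actions act orthogonally on $\mathbb R^d$, and their only common fixed vector is zero. They preserve $\psi_S$, and by uniqueness they preserve $\psi_0$. Hence $\nabla\psi_0(0)=0$.

Finally, $2\mathcal G'=V_w$, so $\mathcal L$ is the generator of $X$. Itô's formula and (7) give $\mathbb E[Q_t\mid X_s]\succeq Q_s$. Since $Q_s\succeq0$, we get $\mathbb E\operatorname{tr}(Q_s(Q_t-Q_s))\ge0$, which is (6). □

Define the Euler scheme
$$X^0=0,\qquad X^{k+1}=X^k+\sqrt\tau\,V^k(X^k)^{1/2}\zeta^k,$$
where $V^k(x)=V_{w_k}(\nabla^2\psi_{t_k}(x))$ and the $\zeta^k$ are independent standard Gaussian vectors. We set
$$\hat w_k=W\big(\nabla^2\psi_{t_k}(X^k)\big).$$
The schedule anticipates the value $w_k$, while the population produces the value $\hat w_k$. The next lemma makes them agree.

**Lemma 3** *For every $K$ there is a choice of $w(\cdot)$ such that $\sum_k\tau|\hat w_k-w_k|^2\le C/K$ for all sufficiently large $M$.*

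**Proof:** Let $s_j=jS/K$, and identify $w(\cdot)$ with a point of $[\eta,\eta+1]^K$. Consider the map
$$w(\cdot)\mapsto\big(W(Q_{s_j})\big)_{0\le j<K}.$$
The coefficients of $X$ are uniformly bounded and Lipschitz, and depend continuously on $w(\cdot)$. By (5) the map is continuous, so Brouwer's theorem gives a fixed point.

At the fixed point, (5) and (6) show that for $t\in[s_j,s_{j+1})$,
$$|W(Q_t)-w(t)|^2\le C\big(\mathbb E\|Q_{s_{j+1}}\|_F^2-\mathbb E\|Q_{s_j}\|_F^2\big).$$
The right sides telescope, and $\|Q_t\|_F^2\le dq_+^2$. Hence $\int_0^S|W(Q_t)-w(t)|^2dt\le C/K$. As $M\to\infty$ the Euler scheme converges to $X$ in mean square, uniformly in time. The sum in the lemma therefore converges to this integral. □

Fix this schedule and $M$, and work on the event $\|J\|\le3$. Call a random quantity *negligible* if, for every $\gamma>0$ and every sufficiently large fixed $\ell$, its absolute value is at most $\gamma$ w.h.p.

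Let $\mathcal F_k$ be generated by $J$ and by $\Delta^j,\xi^j$ for $j<k$. In step $k$,
$$\tilde y=R_\ell(B^\top\Delta^k+\eta\xi^k).$$
Here $R_\ell$ is a polynomial in $B^\top B$ with $\|R_\ell\|\le\eta^{-2}$, and $\|R_\ell-R\|\to0$ uniformly as $\ell\to\infty$. Given $\mathcal F_k$, the vectors $\tilde y$ and $y$ are therefore centered Gaussians with covariance at most $C\tau I$. The covariance of $\tilde y$ differs negligibly from $\tau R$ in operator norm.

**Lemma 4** *For each $k<M$ and each bounded Lipschitz function $f$, the quantities*
$$\frac1n\sum_if(x_i^k)-\mathbb Ef(X^k)\qquad\text{and}\qquad\mathcal E_k=\frac1n\sum_i\big\|\tau^{-1}\operatorname{Cov}(y_i\mid\mathcal F_k)-V^k(x_i^k)\big\|$$
*are negligible.*

**Proof:** The first quantity is zero for $k=0$. Suppose it is negligible at step $k$ for all $f$. Take
$$f(x)=\operatorname{tr}\big((\nabla^2\psi_{t_k}(x))^2+\hat w_k^2I\big)^{-1}.$$
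The slope bound for (4) shows that $W(Q)-\hat w_k$ is negligible. By Lemma 1, so is $\frac1n\sum_i\|R_{ii}-V_{\hat w_k}(Q_i)\|$. The rescaling from $\tilde y_i$ to $y_i$ then makes $\mathcal E_k$ negligible.

Given $\mathcal F_k$, the average $\frac1n\sum_if(x_i^k+y_i)$ is an $O(n^{-1/2})$-Lipschitz function of standard Gaussians, so it concentrates around its conditional mean. That mean is within $O(\mathcal E_k^{1/2})$ of $\frac1n\sum_i\tilde f(x_i^k)$, where
$$\tilde f(x)=\mathbb Ef\big(x+\sqrt\tau\,V^k(x)^{1/2}\zeta^k\big).$$
The function $\tilde f$ is bounded and Lipschitz, and $\mathbb E\tilde f(X^k)=\mathbb Ef(X^{k+1})$. This completes the induction. □

We can now prove Proposition 1.

**Proof:** Define the residual
$$\rho^k=\nabla\psi_{t_k}(x^k)-Jx^k-\sum_{j<k}\Delta^j .$$
Lemma 2 gives $\rho^0=0$. We have $\rho^{k+1}-\rho^k=(By-\Delta^k)+\nu$, where
$$\nu_i=\nabla\psi_{t_{k+1}}(x_i^k+y_i)-\nabla\psi_{t_k}(x_i^k)-Q_iy_i .$$
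In the rest of the proof, expectations are conditional on $\mathcal F_k$.

The term $By-\Delta^k$ has mean zero. Let $R'=(BB^\top+\eta^2I)^{-1}$. With $R$ in place of $R_\ell$,
$$B\tilde y-\Delta^k=-\eta^2R'\Delta^k+\eta BR\,\xi^k,$$
which has covariance $\tau\eta^2R'$. By Lemma 1 and (4), up to a negligible error,
$$\frac{\eta^2}N\operatorname{tr}R'=\frac{\eta^2}N\operatorname{tr}R=\eta\,(W(Q)-\eta)\le\eta .$$
The rescaling from $\tilde y$ to $y$ differs from the identity by at most $C|\hat w_k-w_k|$ in operator norm. Hence, up to a negligible error,
$$\tfrac1N\mathbb E|By-\Delta^k|^2\le\tau\big(2\eta+C|\hat w_k-w_k|^2\big).\tag{8}$$

For the other term, Taylor's theorem at $(t_k,x_i^k)$ gives
$$\nu_i=\tau\,\partial_t\nabla\psi+\tfrac12\nabla^3\psi[y_i,y_i]+O\big(C'(|y_i|^3+\tau|y_i|+\tau^2)\big).$$
Differentiating (3) in a coordinate $a$ gives $\partial_t\psi_a+\frac12\operatorname{tr}(V^k\nabla^2\psi_a)=0$. The first two terms therefore cancel in expectation, up to the covariance error in Lemma 4. Up to negligible errors,
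$$\tfrac1{\sqrt N}|\mathbb E\nu|\le C'\tau^{3/2},\qquad\tfrac1N\mathbb E|\nu|^2\le C'\tau^2.\tag{9}$$

Let $\varrho_k=|\rho^k|/\sqrt N$. Given $\mathcal F_k$, the quantity $\varrho_{k+1}$ is an $O(N^{-1/2})$-Lipschitz function of standard Gaussians. It thus exceeds $(\mathbb E\varrho_{k+1}^2)^{1/2}$ only negligibly. By (8) and (9), up to a negligible error,
$$\varrho_{k+1}\le\Big((\varrho_k+C'\tau^{3/2})^2+\tau\big(4\eta+C|\hat w_k-w_k|^2+C'\tau\big)\Big)^{1/2}.$$
Induction on $k$ and Lemma 3 give, again up to a negligible error,
$$\varrho_M\le C'\sqrt\tau+\big(4\eta S+C/K+C'\tau\big)^{1/2}.$$
Take $\eta=\delta^2/16$. Then choose $K$, $M$ and $\ell$ large, in that order. This gives $\varrho_M\le\delta$ w.h.p. □

### 3.4 Proof of Proposition 2

We adapt the truncation method of Lyubarskii and Vershynin [12].

**Proof:** For a small absolute constant $\kappa$, w.h.p. every submatrix of $J$ or of $I-JJ^\top$ with at most $2\kappa N$ rows and at most $2\kappa N$ columns has norm at most $1/8$. Indeed, for fixed unit vectors, either bilinear form exceeds $1/16$ in absolute value with probability at most $4e^{-cN}$, where $c$ is absolute. A union bound over supports and $1/4$-nets costs only $e^{O(\kappa\log(1/\kappa))N}$. Assume this event and $\|J\|\le3$.

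Put $\beta_j=2^{-j}\beta$ and $\theta_j=10\beta_j/\sqrt{\kappa N}$. Let $b^0$ keep the entries of $e$ whose absolute value exceeds $\theta_0$. We maintain that $b^j$ has at most $\kappa N$ nonzero entries and that $|b^j|\le\beta_j$.

Form $v^j$ from $-J^\top b^j$ by setting to zero the entries in $F$ and those larger than $\theta_j$ in absolute value. At most $2\kappa N$ entries are removed, so the removed part has norm at most $\beta_j/8$.

The vector $b^j+Jv^j$ has norm at most $10\beta_j$. Let $b^{j+1}$ keep its entries larger than $\theta_j$ in absolute value. There are at most $\kappa N$ of them. On these entries $(I-JJ^\top)b^j$ contributes at most $\beta_j/8$, and the removed part contributes at most $3\beta_j/8$. Hence $|b^{j+1}|\le\beta_{j+1}$.

Stop at $j^*=\lceil\log_2N\rceil$ and let $v=\sum_{j<j^*}v^j$. Then $\|v\|_\infty\le2\theta_0$. Moreover
$$e+Jv=(e-b^0)+\sum_{j<j^*}(b^j+Jv^j-b^{j+1})+b^{j^*},$$
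so $\|e+Jv\|_\infty\le4\theta_0$. □

### 3.5 Proof of Theorem 1

**Proof:** Let $\Lambda\ge6$ be a large constant depending only on $m$. Apply Proposition 1 with $\delta=\lambda/\Lambda$, and let $D_i=\nabla\psi_S(x_i^M)$. By (2),
$$|D|\le\delta\sqrt N+|h|+3(\sqrt n+\delta|D|),$$
so $|D|\le9\sqrt N$. Call agent $i$ *firm* if $|D_i|>\Lambda$. At most $81N/\Lambda^2$ agents are firm.

To round, let $\hat x_i=\Phi^\top p(D_i)$ for firm agents and $\hat x_i=(1-\lambda)\Phi^\top p(D_i)$ for the others. These represent the strategies $p(D_i)$ and $(1-\lambda)p(D_i)+\lambda\mathbf 1/m$. By (2), $|\hat x-x^M|\le18\delta\sqrt N$. Hence $e=h+J\hat x-D$ satisfies $|e|\le55\delta\sqrt N$.

To repair, apply Proposition 2 to $e$, with $\beta=55\delta\sqrt N$ and with $F$ the coordinates of the firm agents. If $\Lambda$ is large enough, then $|F|\le\kappa N$, and both $|v_i|$ and $|(e+Jv)_i|$ are at most $\lambda/m$ for every $i$. An agent that is not firm puts probability at least $\lambda/m$ on each action. So $\hat x+v$ also represents a joint strategy.

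Against the payoff vector $\Phi D_i$, the strategy $p(D_i)$ has regret at most $\delta\log m$. A firm agent plays exactly this strategy. Any other agent is within distance $2\lambda$ of it, both before and after the repair, and so loses at most $2\lambda\Lambda$ more. By (1), after the repair every agent has
$$r_i\le\sqrt d\,(\delta\log m+2\lambda\Lambda+2\lambda/m)+o(1).$$
Before the repair, the same bound holds for $\bar r$ with $2|e|/\sqrt n\le110\delta\sqrt d$ in place of $2\lambda/m$. Both bounds are below $\epsilon$ when $\lambda$ is small and $n$ is large.

Annealing uses $O(M\ell)$ rounds, and the repair uses $O(\log n)$. □

## 4. Learning Without Regret Rounds

RACE uses the products $J^\top y$, through which agents respond to each other's regret. We now show that payoff rounds cannot replace them.

### 4.1 A Lower Bound

**Theorem 2** *For every $m\ge2$ there is an $\epsilon_0>0$ with the following property. Any procedure that uses $o(n)$ payoff rounds, and has no other access to the game, outputs a joint strategy with $\bar r\ge\epsilon_0$ w.h.p. The procedure may be adaptive, randomized and computationally unbounded, and it may see all agents' payoff vectors.*

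Regrets are functions of strategies and payoff vectors. The theorem therefore covers fictitious play, gradient methods, regret matching, and FRAME with any experts that use this feedback. The order $n$ is tight, since $mn$ payoff rounds determine all the functions $\pi_i$.

### 4.2 Proof of Theorem 2

Let $U$ be the $mn\times mn$ matrix with blocks $U_{ij}$ and zero diagonal blocks. We allow the procedure to multiply $U$ by arbitrary vectors, and we fix its random choices. After adding one query, we may assume that its queries $e_1,\dots,e_T$ are orthonormal and that its output lies in their span. Here $T=o(n)$. Let $g_{t,i}=(Ue_t)_i\in\mathbb R^m$.

The next lemma uses Gaussian conditioning, as in [2].

**Lemma 5** *There are independent standard Gaussian vectors $\gamma_{t,i}\in\mathbb R^m$ such that $(\gamma_{t,i})_i$ is independent of everything before the $t$-th answer. W.h.p., all but $o(n)$ agents satisfy $\sum_t|g_{t,i}-\gamma_{t,i}|^2=o(1)$.*

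**Proof:** See Appendix A. □

The idea is that the last part of the output, of squared norm $\omega n$, can substantially change the strategies of only $O(\omega n)$ agents. Yet it changes the best responses of order $\sqrt\omega\,n$ agents.

**Proof:** Fix a small $\omega<1/m$. Take an $\omega$-net of $\{c\in\mathbb R^T:1/m\le|c|^2\le1\}$ with $e^{o(n)}$ points. For $c$ in the net, let $k$ be the largest index with $\sum_{t\ge k}c_t^2\ge\omega$. Define
$$\sigma'=\sqrt n\sum_{t\le k}c_te_t,\qquad Y_i=\sum_{t<k}c_t\gamma_{t,i},\qquad Z_i=\sum_{t\le T}c_t\gamma_{t,i}.$$
Let $a_i$ index a largest entry of $\sigma_i'$. Both $a_i$ and $Y_i$ are determined before the $k$-th answer. The vectors $Z_i-Y_i$ are independent of that history and of each other, and their entries have variance at least $\omega$.

The $Y_i$ are independent, with independent centered Gaussian entries of a common variance at most one. So the two largest entries of $Y_i$ are within $\sqrt\omega$ of each other with probability at least $c_1\sqrt\omega$, where $c_1>0$ depends only on $m$. In that case some $b\ne a_i$ has $Y_{i,b}\ge Y_{i,a_i}-\sqrt\omega$. With conditional probability at least $\Pr(\mathcal N(0,2)\ge2)$, we then have
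$$\max_bZ_{i,b}\ge Z_{i,a_i}+\sqrt\omega.\tag{10}$$
Apply Hoeffding's inequality first to the $Y_i$ and then to the $Z_i-Y_i$. At least $c_2\sqrt\omega\,n$ agents satisfy (10), except with probability $e^{-\Omega(n)}$, where $c_2>0$ depends only on $m$. W.h.p. this holds for every point of the net.

Write the output as $\sigma=\sqrt n\sum_tc_t^*e_t$. Then $1/m\le|c^*|^2\le1$ and $\pi_i(\sigma)=\sum_tc_t^*g_{t,i}$. Let $c$ be the nearest point of the net. We have $|\sigma-\sigma'|\le2\sqrt{\omega n}$. So all but $64m^2\omega n$ agents have $|\sigma_i-\sigma_i'|\le1/(4m)$, and hence $\sigma_i(a_i)\ge1/(2m)$.

W.h.p. the $mn\times T$ matrix formed by the $\gamma_{t,i}$ has norm at most $2\sqrt{mn}$. Together with Lemma 5, this gives $|\pi_i(\sigma)-Z_i|\le\sqrt\omega/4$ for all but $256m\omega n+o(n)$ agents.

If $\omega$ is small enough, at least $c_2\sqrt\omega\,n/2$ agents satisfy (10) and avoid both exceptions. Each has regret at least $\sqrt\omega/(4m)$. Thus $\bar r(\sigma)\ge c_2\omega/(8m)$. □

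## 5. Conclusion

We asked whether cooperation in reducing regret makes learning fast in typical large games. For Gaussian polymatrix games we showed the following.

- With regret rounds, agents reach an $\epsilon$-Nash equilibrium in $O(\log n)$ rounds and in time nearly linear in the size of the game.
- With payoff rounds alone, $\Omega(n)$ rounds are needed even to make the average regret small. Publishing the regrets, as FRAME does, is not enough.

Several questions remain. Our constants depend on $m$ and $\epsilon$ in a way we have not bounded, and we do not find exact equilibria. The proofs use independent Gaussian tables and pairwise interactions. It would be interesting to treat correlated payoffs, interactions among three or more agents, and feedback estimated from sampled actions.

## Appendix A. Gaussian Matrices

This appendix proves Lemmas 1 and 5. For a fixed $Q$, equation (4) is the information-plus-noise equation of [4]. We derive the uniform version that we need.

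**Proof of Lemma 1:** Fix $Q$, and let $B=Q-J$ and $R'=(BB^\top+\eta^2I)^{-1}$. Put
$$A=\begin{pmatrix}\eta I&Q\\-Q&\eta I\end{pmatrix},\qquad H=\begin{pmatrix}0&-J\\J^\top&0\end{pmatrix},\qquad G=(A+H)^{-1}=\begin{pmatrix}\eta R'&-BR\\B^\top R'&\eta R\end{pmatrix}.$$
Since $A+H-\eta I$ is skew-symmetric, $\|G\|\le1/\eta$. The resolvent identity then shows that, for $\|Z\|\le1$, the quantity $N^{-1}\operatorname{tr}(ZR)$ is a $C/N$-Lipschitz function of the standard Gaussian entries of $\sqrt NJ$. In particular, $g=\eta N^{-1}\operatorname{tr}R=\eta N^{-1}\operatorname{tr}R'$ has standard deviation $O(1/N)$.

Let $\tilde H$ be an independent copy of $H$. Averaging over $\tilde H$ alone gives
$$\mathbb E_{\tilde H}[\tilde HG\tilde H]=-gI+\frac1N\begin{pmatrix}0&G_{21}^\top\\G_{12}^\top&0\end{pmatrix}.$$
By Gaussian integration by parts, with errors measured in operator norm,
$$\mathbb E[HG]=-\mathbb E[\tilde HG\tilde HG]=(\mathbb Eg)\,\mathbb EG+O(1/N).$$
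Hence $I=(A+(\mathbb Eg)I)\,\mathbb EG+O(1/N)$. With $\bar w=\eta+\mathbb Eg$, the lower right block of $\mathbb EG$ gives
$$\mathbb ER=V_{\bar w}(Q)+O(1/N).$$
Taking traces shows that $\bar w\in[\eta,\eta+1/\eta]$ satisfies (4) up to $O(1/N)$. Thus $\bar w=W(Q)+O(1/N)$. All these errors are uniform in $Q$.

For fixed $\gamma>0$, $Q$ and $Z$, Gaussian concentration now gives
$$N^{-1}\big|\operatorname{tr}Z\big(R-V_{W(Q)}(Q)\big)\big|\le\gamma$$
except with probability $e^{-\Omega(N^2)}$. The left side is $C$-Lipschitz in $(Q,Z)$ for the operator norm. The admissible symmetric block diagonal pairs have a $\gamma$-net of size $e^{O(N)}$. So w.h.p. the bound $C\gamma$ holds for all of them. Choosing each block $Z_i$ to be the matrix sign of $R_{ii}-V_{W(Q)}(Q_i)$ proves the lemma. □

**Proof of Lemma 5:** Let $e_{t,i}$ be block $i$ of $e_t$, and let $e_{t,-i}$ be the rest. Let $U_i=(U_{ij})_{j\ne i}$. Given the past, the $U_i$ are independent Gaussian matrices, each conditioned on its products with $e_{s,-i}$ for $s<t$. Let $\Pi$ project onto the span of these vectors. Then
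$$g_{t,i}=\mu_t+\varsigma_t\gamma_{t,i},\qquad\mu_t=U_i\Pi e_{t,-i},\qquad\varsigma_t^2=1-|e_{t,i}|^2-|\Pi e_{t,-i}|^2,$$
where the $\gamma_{t,i}$ have the required independence. When $\varsigma_t=0$, we draw $\gamma_{t,i}$ separately.

Put $L=\sqrt{T/n}$, which is at most $1/4$ for large $n$. Since $\sum_{i,t}|e_{t,i}|^2=T$, all but $\sqrt{Tn}=o(n)$ agents have $\sum_t|e_{t,i}|^2\le L$. Fix $i$, and restrict all sums below to times with $\sum_{s\le t}|e_{s,i}|^2\le L$. This condition is determined before the $t$-th answer.

Let $A$ and $Y$ have columns $e_{s,i}$ and $e_{s,-i}$, respectively, for $s<t$. Orthonormality gives $Y^\top Y=I-A^\top A$ and $Y^\top e_{t,-i}=-A^\top e_{t,i}$. Therefore
$$\Pi e_{t,-i}=-YA^\top(I-AA^\top)^{-1}e_{t,i}.$$
Since $\|A\|\le1/2$, it follows that
$$1-\varsigma_t\le2|e_{t,i}|^2,\qquad|\mu_t|\le2\,|e_{t,i}|\,\Big\|\sum_{s<t}g_{s,i}e_{s,i}^\top\Big\|_F .$$

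Let $\alpha^2=\sum_t|\mu_t|^2$. Let $H^*$ be the largest Frobenius norm reached by the martingale $\sum_s\varsigma_s\gamma_{s,i}e_{s,i}^\top$. Doob's inequality gives $\mathbb E(H^*)^2\le4mL$. The Cauchy–Schwarz inequality gives $\alpha\le2\sqrt L\,(H^*+\alpha\sqrt L)$, and hence $\alpha\le2H^*$. Consequently
$$\mathbb E\sum_t|g_{t,i}-\gamma_{t,i}|^2\le2\,\mathbb E\alpha^2+2m\,\mathbb E\sum_t(1-\varsigma_t)^2=O(L).$$
By Markov's inequality, w.h.p. this sum exceeds $\sqrt L$ for only $o(n)$ agents. □
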